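\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{ass}{Condition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\sHa}{\mathcal{H}_{\mathrm{aud}}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Limit of Multicalibration Boosting:\\
A Short Proof of Stationarity and Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multicalibration boosting (MCBoost) corrects a predictor by repeatedly
subtracting an audit function that correlates with its score. Ye and Li
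(2026) identified the limit of a convergent MCBoost path: it is
multicalibrated on the closed span of the audit class, and it is a Bregman
projection of the population-optimal predictor. We give a short,
self-contained proof of this theorem. The length of each update bounds the
current calibration error, so the error vanishes at the limit. The other
claims follow from the mean value theorem and the tangent inequality for
convex functions. The proof uses no uniform integrability and no Bregman
Pythagorean inequality, and it avoids the sufficient-decrease and summation
steps of the classical analysis of boosting. It also removes a moment
assumption used in the original proof, and it extends to quantile regression
with a bounded conditional density.
\end{abstract}

\section{Introduction}

A predictor is multicalibrated, in the sense of \citet{hebert}, when its
residual has mean close to zero on every set in a large family defined by
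covariates and predicted values. Such predictors are usually built by
boosting: an auditor finds a function that correlates with the residual, and
a multiple of that function is subtracted \citep{hebert,kim}. \citet{deng}
allowed a general score in place of the residual, which brings means,
quantiles and other targets into one scheme.

It is natural to ask which predictor this scheme produces when it runs
forever. \citet{yeli} answer this in the theorem ``Stationary and
projection'' of their Section~3.1, which they present as a central
contribution. Suppose that the loss is smooth, the auditor has an edge, and
the boosting path is Cauchy. Then the risk decreases to the risk of the
limit, the score of the limit is orthogonal to the closed span $\sF$ of the
audit class, and the limit is a Bregman projection of the optimal predictor
onto $f^{(0)}+\sF$.

Their proof (Appendices A and B.1--B.2 of that paper) has four stages. First,
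it bounds the decrease in risk at each step from below. Second, it identifies
the limiting risk through the de la Vall\'ee-Poussin criterion and Vitali's
theorem. This takes an extra assumption, A1, which for squared loss asks that
the path be bounded in $L_{2+\epsilon}$. Third, it shows that a
nonstationary limit would fail to minimize the risk on $f^{(0)}+\sF$. This
stage needs a further argument, since minimality has not yet been
established. Finally, it treats the projection through normal cones and a
generalized Pythagorean inequality.

\subsection{This paper}

We replace these stages by a direct argument.
\begin{itemize}[leftmargin=2.2em]
\item[I] \textbf{A short proof of the limit theorem.}
The step rule and the edge condition say that the calibration error of
$f^{(b)}$ is at most a constant times $\|f^{(b)}-f^{(b+1)}\|$. On a
convergent path this proves stationarity in one line, with no reference to
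the risk. Once stationarity is known, convergence of the risk and the
projection property take one line each (Theorem~\ref{thm:main}).
\item[II] \textbf{Wider scope of the same argument.}
Assumption A1 is not needed. The proof also covers the pinball loss under a
density bound, and auditors that compete only with the audit class rather
than with its whole span (Corollary~\ref{cor:ext}).
\item[III] \textbf{The role of the Cauchy condition.}
We record what remains true without this condition
(Proposition~\ref{prop:free}) and show that the limit can then fail to exist
(Example~\ref{ex:circle}). Neither fact is used for Theorem~\ref{thm:main}.
\end{itemize}

Section~\ref{sec:framework} fixes the setting, and Section~\ref{sec:theory}
states the results. Appendix~\ref{app:main} is the entire proof of the limit
theorem. Appendix~\ref{app:more} proves the complements.

\subsection{Related work}

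The closest earlier theorem is that of \citet{mason}. With the same step
size, a convex cost and an exact weak learner, they show that accumulation
points of boosting minimize the cost over the span. The classical route to
such statements proves a quantitative decrease at each step, bounds the risk
from below, and sums the decreases to force the gradient to zero. This is
Zoutendijk's argument \citep[Section~3.2]{nocedal}. Versions of it are used by
\citet{biau} for gradient boosting and by \citet{haimovich} for
multicalibration. \citet{grubb} use the same decrease, with an edge
condition, for strongly convex risks. Adapting the classical route is the
simplest earlier way we know to prove Theorem~\ref{thm:main}. Our proof omits
all three of its steps. They are needed there to control a path that is not
known to converge.

The ingredients we keep are standard. A bound on the gradient by the step
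length is a form of the relative error condition of \citet{attouch}. For a
different multicalibration algorithm, \citet{tax} and \citet{haimovich} bound
the empirical calibration error by the gap between successive predictors.
\citet[Appendix~B.2]{yeli} themselves remark that summable step sizes make
the calibration errors summable, though they do not derive stationarity from
this. Our contribution is the observation that such a bound, applied first,
makes the rest of the machinery unnecessary.

\section{Multicalibration and population MCBoost}\label{sec:framework}

Let $(X,Y)$ be a random pair and $L(Y,u)$ a loss. The score $s(Y,u)$ is the
derivative of $L$ in $u$, or a fixed subgradient if $L$ is convex in $u$. A
predictor $f$ is exactly multicalibrated over a class of functions if
$\E[h(X)s(Y,f(X))]=0$ for every $h$ in the class.

The auditor draws from a class $\sHa\subset L_2(\bbP_X)$. As in \citet{yeli},
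an audit function that depends on the prediction enters this class through
its realization $X\mapsto h(X,f(X))$. Let $\sF$ be the closed linear span of
$\sHa$, and let $f^{(0)}$ be the initial predictor. So that the quantities
below are defined, $L(Y,f^{(0)}(X))$, $s(Y,f^{(0)}(X))$ and
$h(X)s(Y,f^{(0)}(X))$ for $h\in\sF$ are taken to be integrable.

\paragraph{Notation.}
Write $\langle g,h\rangle=\E[g(X)h(X)]$ and $\|h\|=\langle h,h\rangle^{1/2}$.
The risk, the conditional mean score and the restricted dual norm are
\[
\sL(f)=\E L(Y,f(X)),\qquad
g_f(X)=\E[s(Y,f(X))\mid X],\qquad
\|g\|_*=\sup_{h\in\sF,\ \|h\|\le1}\langle g,h\rangle .
\]
The last of these satisfies the triangle inequality, and
$\|g\|_*\le\|g\|$. We call $\|g_f\|_*$ the calibration error of $f$. It
vanishes precisely when $f$ is exactly multicalibrated over $\sF$. We
abbreviate $g_{f^{(b)}}$ to $g^{(b)}$, including for $b=\infty$.

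\medskip
Fix $c_L>0$. At iteration $b\ge0$, population MCBoost selects a nonzero
$h^{(b)}\in\sHa$ and sets
\begin{equation}\label{eq:update}
f^{(b+1)}=f^{(b)}-d^{(b)},\qquad
d^{(b)}=\eta^{(b)}h^{(b)},\qquad
\eta^{(b)}=\frac{\langle g^{(b)},h^{(b)}\rangle}{2c_L\|h^{(b)}\|^2}.
\end{equation}

\section{Theory of the MCBoost limit}\label{sec:theory}

We use the two conditions that \citet{yeli} place on the auditor.

\begin{ass}[Audit class]\label{ass:class}
The audit functions are measurable, and
$\|h\|\le C_{\sHa}<\infty$ for all $h\in\sHa$.
\end{ass}

\begin{ass}[Edge]\label{ass:edge}
There is $\kappa\in(0,1]$ such that
$\langle g^{(b)},h^{(b)}\rangle\ge\kappa\,\|g^{(b)}\|_*\,\|h^{(b)}\|$
for all $b$.
\end{ass}

\subsection{Stationarity and projection}

\begin{defn}[Smooth loss]
The loss is $c_L$-smooth if, almost surely,
$|s(Y,u)-s(Y,v)|\le 2c_L|u-v|$ for all $u,v\in\mathbb R$.
\end{defn}

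A convex function with a continuous subgradient is differentiable, so the
score of a smooth loss is always its derivative. Smoothness enters only
through the following two bounds.

\begin{lemma}\label{lem:smooth}
If $L$ is $c_L$-smooth, then for all $f,f'\in f^{(0)}+\sF$,
\begin{align}
\|g_{f'}-g_f\|&\le 2c_L\|f'-f\|,\label{eq:lip}\\
\big|\sL(f')-\sL(f)-\langle g_f,f'-f\rangle\big|
&\le 2c_L\|f'-f\|^2.\label{eq:mvt}
\end{align}
\end{lemma}

For a subgradient $\zeta\in\partial\sL(f')$, the Bregman divergence and the
set-valued Bregman projection are
\[
D_\sL(f,f';\zeta)=\sL(f)-\sL(f')-\langle\zeta,f-f'\rangle,\qquad
\mathcal P^{\sL}_{f^{(0)}+\sF}(f';\zeta)
=\argmin_{f\in f^{(0)}+\sF}D_\sL(f,f';\zeta).
\]
At a global minimizer of $\sL$, whose risk is understood to be finite, one
may take $\zeta=0$.

\begin{theorem}[\citealp{yeli}]\label{thm:main}
Let $L$ be $c_L$-smooth, let Conditions~\ref{ass:class} and~\ref{ass:edge}
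hold, and suppose the partial sums of $\sum_b\eta^{(b)}h^{(b)}$ are Cauchy in
$L_2(\bbP_X)$. Then the iterates~\eqref{eq:update} lie in $f^{(0)}+\sF$ and
converge in $L_2$ to some $f^{(\infty)}\in f^{(0)}+\sF$. Moreover:
\begin{enumerate}[label=(\roman*)]
\item \textbf{Stationarity.} $\langle g^{(\infty)},h\rangle=0$ for every
$h\in\sF$.
\item \textbf{Risk.}
$\sL(f^{(0)})\ge\sL(f^{(1)})\ge\cdots\downarrow\sL(f^{(\infty)})$.
\item \textbf{Projection.} If $\sL$ is convex on $f^{(0)}+\sF$, then for
every global minimizer $f^*$ of $\sL$,
\[
f^{(\infty)}\in\argmin_{f\in f^{(0)}+\sF}\sL(f)
=\mathcal P^{\sL}_{f^{(0)}+\sF}(f^*;0).
\]
In particular, the projection does not depend on the choice of $f^*$.
\end{enumerate}
\end{theorem}

\begin{rem}[Comparison with the original statement]\label{rem:reading}
We have made two conventions of \citet{yeli} explicit.

First, convexity is a standing assumption of their Bregman framework,
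although their theorem does not repeat it. We use it only in (iii), where it
cannot be dropped. For $L(y,u)=\cos u$, $\sHa=\{1\}$ and $f^{(0)}=0$, the
path stays at $0$, while the constant $\pi$ has smaller risk.

Second, their statement puts norm signs around the partial sums in the Cauchy
condition. Their Appendix~B.2 spells the condition out as
$\|\sum_{b=m}^n\eta^{(b)}h^{(b)}\|\to0$, which is the form used here.
Section~\ref{sec:cauchy} also settles the literal reading, in which only the
norms converge.
\end{rem}

\subsection{Quantile regression, weaker auditors, and constraints}

The score of the pinball loss has a jump, so this loss is not $c_L$-smooth.
Conditioning on $X$ can restore the Lipschitz property, as
\citet[Section~2.2]{biau} observed for the absolute loss. The edge condition
can be relaxed as well.

\begin{corollary}\label{cor:ext}
Theorem~\ref{thm:main} remains true after either or both of the following
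changes.
\begin{enumerate}[label=(\alph*)]
\item In place of smoothness, $L(Y,u)=(Y-u)(\tau-\mathbf 1\{Y\le u\})$ with
$\tau\in(0,1)$, and $Y$ has a conditional density given $X$ that is bounded
by $2c_L$.
\item In place of Condition~\ref{ass:edge}, $g^{(0)}\in L_2(\bbP_X)$ and, for
some $\kappa\in(0,1]$ and all $b$,
\[
|\langle g^{(b)},h^{(b)}\rangle|
\ge\kappa\sup_{h\in\sHa}|\langle g^{(b)},h\rangle|.
\]
\end{enumerate}
\end{corollary}

For any $\kappa<1$, a direction as in (b) exists by the definition of the
supremum. Condition~\ref{ass:edge}, in contrast, asks a single audit function
to compete with all of $\sF$.

\begin{rem}[Constrained predictors]
\citet[Section~3.2]{yeli} also project each update onto a closed convex set,
assuming that the projection is inactive from some iteration $B$ on. From
then on the path obeys~\eqref{eq:update}. Theorem~\ref{thm:main}, with
$f^{(B)}$ as the initial predictor, therefore gives their conclusions for
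this case: eventual monotonicity, stationarity, and optimality of
$f^{(\infty)}$ on $f^{(\infty)}+\sF$.
\end{rem}

\subsection{The role of the Cauchy condition}\label{sec:cauchy}

Without the Cauchy condition the risk still tends to its infimum. Here we do
use the classical summation argument, in the manner of \citet{jones} and
\citet[Theorem~3.1]{biau}.

\begin{proposition}\label{prop:free}
Let $L$ be $c_L$-smooth, let $\sL$ be convex on $f^{(0)}+\sF$, and let
Conditions~\ref{ass:class} and~\ref{ass:edge} hold. Then
$\sL(f^{(b)})\downarrow\inf_{f^{(0)}+\sF}\sL$. If the norms
$\|\sum_{b=1}^k\eta^{(b)}h^{(b)}\|$ are bounded, then $f^{(b)}-f^{(0)}$ has a
weak cluster point $\bar h\in\sF$. For every such $\bar h$, claims (i)--(iii)
of Theorem~\ref{thm:main} hold with $f^{(\infty)}=f^{(0)}+\bar h$.
\end{proposition}

Thus (i)--(iii) survive under the literal reading in
Remark~\ref{rem:reading}. The next example shows that ``cluster point''
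cannot then be improved to ``limit''.

\begin{example}\label{ex:circle}
Let $X$ be uniform on $(-1,1)$, $Y=\max(X,0)$ and $L(y,u)=yu^2/2$, and let
$\sHa$ be the unit sphere of $L_2(\bbP_X)$. The loss is convex and
$\tfrac12$-smooth, and $f^*=0$ minimizes the risk. There is a
path~\eqref{eq:update} with edge $\kappa=1/\sqrt2$ along which
$\|\sum_{b=1}^k\eta^{(b)}h^{(b)}\|$ converges but $f^{(b)}$ has no weak
limit.
\end{example}

The construction adds a rotation to slow gradient descent on a weighted
quadratic, of the kind used by \citet[Lemma~2.6]{siegel}. For other
nonconvergent descent sequences in smooth convex optimization, see
\citet{bolte}.

\section{Discussion}

The limit theorem rests on one property of the step rule: a predictor with a
large calibration error is moved by a large amount. A convergent path must
therefore end at a multicalibrated predictor. For a convex risk, such a
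predictor minimizes the risk on $f^{(0)}+\sF$. It is then a Bregman
projection, because the divergence from a global minimizer is just the excess
risk.

Our results concern the population iteration. We have not revisited the
rates, finite-sample bounds or covariate-shift guarantees of \citet{yeli}.

\appendix

\section{Proof of the limit theorem}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:smooth}}

\begin{proof}
Put $u=f(X)$ and $v=f'(X)$. Smoothness and the mean value theorem give
\[
|s(Y,v)-s(Y,u)|\le 2c_L|v-u|,\qquad
|L(Y,v)-L(Y,u)-s(Y,u)(v-u)|\le 2c_L(v-u)^2 .
\]
With $f=f^{(0)}$, these show that the integrability assumed at $f^{(0)}$
holds throughout $f^{(0)}+\sF$. Conditioning the first bound on $X$
gives~\eqref{eq:lip}. Taking expectations in the second gives~\eqref{eq:mvt}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The sequence $f^{(b)}-f^{(0)}=-\sum_{j<b}d^{(j)}$ is Cauchy in the closed
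subspace $\sF$. Hence $f^{(b)}\to f^{(\infty)}\in f^{(0)}+\sF$ and
$\|d^{(b)}\|\to0$. The step rule~\eqref{eq:update} and
Condition~\ref{ass:edge} give
\begin{equation}\label{eq:step}
\langle g^{(b)},d^{(b)}\rangle=2c_L\|d^{(b)}\|^2,\qquad
2c_L\|d^{(b)}\|=\frac{|\langle g^{(b)},h^{(b)}\rangle|}{\|h^{(b)}\|}
\ge\kappa\|g^{(b)}\|_* .
\end{equation}

\noindent\textbf{(i)} By the triangle inequality, \eqref{eq:step}
and~\eqref{eq:lip},
\[
\|g^{(\infty)}\|_*\le\|g^{(b)}\|_*+\|g^{(\infty)}-g^{(b)}\|
\le\frac{2c_L}{\kappa}\|d^{(b)}\|+2c_L\|f^{(\infty)}-f^{(b)}\|
\longrightarrow0 .
\]

\noindent\textbf{(ii)} Apply~\eqref{eq:mvt} at $f=f^{(b)}$, and then at
$f=f^{(\infty)}$, where the linear term vanishes by (i):
\begin{align*}
\sL(f^{(b+1)})-\sL(f^{(b)})
&\le-\langle g^{(b)},d^{(b)}\rangle+2c_L\|d^{(b)}\|^2=0,\\
|\sL(f^{(b)})-\sL(f^{(\infty)})|
&\le 2c_L\|f^{(b)}-f^{(\infty)}\|^2\longrightarrow0 .
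\end{align*}

\noindent\textbf{(iii)} By~\eqref{eq:mvt}, $\langle g_f,h\rangle$ is the
derivative of $\sL$ at $f$ in the direction $h\in\sF$. A convex function lies
above its tangents, so for all $f\in f^{(0)}+\sF$,
\[
\sL(f)\ge\sL(f^{(\infty)})+\langle g^{(\infty)},f-f^{(\infty)}\rangle
=\sL(f^{(\infty)}).
\]
Finally, $D_\sL(f,f^*;0)=\sL(f)-\sL(f^*)$ differs from $\sL(f)$ by a
constant, so the two have the same minimizers on $f^{(0)}+\sF$.
\end{proof}

\section{Proofs of the complementary results}\label{app:more}

\subsection{Proof of Corollary~\ref{cor:ext}}

\begin{proof}
(a) It suffices to check~\eqref{eq:lip} and~\eqref{eq:mvt}. The loss is
Lipschitz and the score $\mathbf 1\{Y\le u\}-\tau$ is bounded, so all terms
are finite. Since $g_f(X)=\bbP(Y\le f(X)\mid X)-\tau$, the density bound
gives~\eqref{eq:lip}. The subgradient inequalities at $f$ and at $f'$ then
give
\[
0\le\sL(f')-\sL(f)-\langle g_f,f'-f\rangle
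\le\langle g_{f'}-g_f,f'-f\rangle\le 2c_L\|f'-f\|^2 .
\]

(b) The seminorm $N(g)=\sup_{h\in\sHa}|\langle g,h\rangle|/C_{\sHa}$
satisfies $N(g)\le\|g\|$. Since $\|h^{(b)}\|\le C_{\sHa}$, \eqref{eq:step}
holds with $N$ in place of $\|\cdot\|_*$. The proof of (i) now gives
$N(g^{(\infty)})=0$. By~\eqref{eq:lip}, $g^{(\infty)}\in L_2(\bbP_X)$, so its
orthogonality to $\sHa$ extends to the closed span $\sF$. The proofs of (ii)
and (iii) are unchanged.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:free}}

\begin{proof}
The relations~\eqref{eq:step} do not use the Cauchy condition. Together
with~\eqref{eq:lip}, they give
$\langle g^{(b+1)},d^{(b)}\rangle
\ge\langle g^{(b)},d^{(b)}\rangle-2c_L\|d^{(b)}\|^2=0$.
The tangent inequality at $f^{(b+1)}$, followed by~\eqref{eq:mvt} at
$f^{(b)}$, therefore yields
\[
\sL(f^{(b+1)})\le\sL\big(f^{(b)}-\tfrac12d^{(b)}\big)
\le\sL(f^{(b)})-\tfrac{c_L}{2}\|d^{(b)}\|^2 .
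\]
Suppose some $f\in f^{(0)}+\sF$ and $\epsilon>0$ satisfy
$\sL(f^{(b)})\ge\sL(f)+\epsilon$ for all $b$. Summing the last display gives
$\sum_b\|d^{(b)}\|^2<\infty$. By Cauchy--Schwarz,
$\|f^{(b)}-f\|\le M\sqrt{b+1}$ for some constant $M$. Convexity
and~\eqref{eq:step} then give
\[
\epsilon\le\langle g^{(b)},f^{(b)}-f\rangle
\le\frac{2c_L}{\kappa}\|d^{(b)}\|\,M\sqrt{b+1}.
\]
This forces $\sum_b\|d^{(b)}\|^2=\infty$, a contradiction. Hence the risk
decreases to its infimum.

Now suppose the norms are bounded. Then $f^{(b)}-f^{(0)}$ is a bounded
sequence in the Hilbert space $\sF$, so it has a weakly convergent
subsequence. Let $\bar h$ be the limit of any such subsequence, and put
$\bar f=f^{(0)}+\bar h$. By~\eqref{eq:step} and~\eqref{eq:lip},
$\|g_{\bar f}\|_*\le\|g^{(0)}\|_*+2c_L\|\bar h\|<\infty$, so
$\langle g_{\bar f},\cdot\rangle$ is a bounded functional on $\sF$. Along the
subsequence,
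\[
\sL(f^{(b)})\ge\sL(\bar f)+\langle g_{\bar f},f^{(b)}-\bar f\rangle
\longrightarrow\sL(\bar f).
\]
Thus $\bar f$ attains the infimum, which gives (ii). Its directional
derivatives along $\sF$ vanish, which gives (i). The identity
$D_\sL(f,f^*;0)=\sL(f)-\sL(f^*)$ gives (iii).
\end{proof}

\subsection{Construction for Example~\ref{ex:circle}}

\begin{proof}
Here $\sF=L_2(\bbP_X)$, $2c_L=1$ and $g_f(x)=\max(x,0)f(x)$. Define
\[
p_b(x)=\frac{(1-x/2)^b}{\sqrt x\,\log(e/x)}\quad(x>0),\qquad
p_b(x)=0\quad(x\le0),\qquad a_b=\tfrac12\|xp_b\|.
\]
Since $\int_0^1dx/(x\log^2(e/x))=1$, we have $p_0\in L_2(\bbP_X)$. By
dominated convergence, $\|p_b\|\to0$ and $a_b\downarrow0$. For $b\ge1$, the
interval $(1/(2b),1/b)$ has probability $1/(4b)$, and $(1-x/2)^b\ge1/2$ on
it. Hence
\[
2a_b\ge\frac{1}{4\sqrt2\,b\log(2eb)},\qquad\text{so}\qquad
\sum_b a_b=\infty .
\]

Fix a two-dimensional subspace of $L_2(\bbP_X)$ whose members vanish for
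$x>0$. In it, choose $z_0$ of norm $a_0$, $z_1=0$, and $z_2$ of norm $a_1$.
For $b\ge2$, obtain $z_{b+1}$ from $z_b$ by the smallest counterclockwise
rotation about $0$ with chord length $a_b$. This is possible because
$a_b\le a_1$. Thus $\|z_b-z_{b+1}\|=a_b$ for all $b\ge0$.

Set $f^{(b)}=p_b+z_b$. Then $g^{(b)}=xp_b$, and
\[
d^{(b)}=f^{(b)}-f^{(b+1)}=\tfrac12g^{(b)}+(z_b-z_{b+1})
\]
is a sum of two orthogonal vectors of norm $a_b$. It follows that
$\langle g^{(b)},d^{(b)}\rangle=2a_b^2=\|d^{(b)}\|^2$. With
$h^{(b)}=d^{(b)}/\|d^{(b)}\|$ we get
\[
\langle g^{(b)},h^{(b)}\rangle=\|d^{(b)}\|=\|g^{(b)}\|/\sqrt2 .
\]
This verifies both~\eqref{eq:update} and Condition~\ref{ass:edge}. For
$k\ge1$,
\[
\Big\|\sum_{b=1}^k d^{(b)}\Big\|^2=\|p_1-p_{k+1}\|^2+a_1^2
\longrightarrow\|p_1\|^2+a_1^2 .
\]
However, the rotation angles $2\arcsin(a_b/(2a_1))$ tend to zero and have
infinite sum. Every point of the circle of radius $a_1$ is therefore a
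cluster point of $f^{(b)}$ in norm, so there is no weak limit.
\end{proof}

\end{document}
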